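# A Jury Theorem for Majority Sentiment Detection on Lattice Networks above the Critical Connection Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study majority sentiment detection when the sentiments of $n$ users follow a zero-field Ising prior on a periodic lattice of dimension $d\ge2$ and are read through independent noise. At every connection strength above the critical value, we prove that every monotone, neutral detector with small individual effects is asymptotically accurate. Effects of order $n^{-\delta}$, for any $\delta>0$, are small enough. The conclusion holds for all monotone, neutral, translation-invariant detectors and for iterated majority. It also holds without noise, where it is a Condorcet jury theorem for voters whose only source of agreement is the network. One consequence is that the block-majority renormalization map drives the plus phase to complete order throughout the ordered phase.

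## I. Introduction

The prevailing opinion in a social network is usually inferred from unreliable readings of individual opinions. Tong and Negi [1], using the Ising model of [2], analyzed the detector that takes a majority vote of the readings. They showed that it is inaccurate on the empty graph and on the chain, and that on the complete graph it becomes accurate above a critical connection strength. They closed with the remark, made without proof, that the transition comes from the network and does not depend on the detector.

We examine the strongest reading of that remark. Opinions can be aggregated by district, by a hierarchy of committees, or by searching for the largest unanimous group. *Once the connections are strong enough, do all such rules give the same answer?*

For independent voters with a common bias, the answer is given by the modern form of Condorcet's jury theorem, which rests on influence inequalities [3]–[5]. Dependence changes the picture. Häggström, Kalai and Mossel [6] showed that, over all distributions, weighted majorities are essentially the only rules for which small individual effects guarantee the right outcome. They asked for which distributions this holds for all monotone rules, and showed with iterated majority that positive association is not enough.

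The known tools do not settle this question for the ordered phase of a lattice. The threshold theorem of Graham and Grimmett [7] varies an external field, whereas the two ordered phases have the same field. The influence inequalities of [8], [9] need rapid mixing or weak dependence. Moreover, the two phases dominate exactly the same product measures [10]. Each phase contains rare droplets of the other, and a rule is free to look only inside them.

We prove that *on periodic lattices of dimension $d\ge2$, at every strength above the critical value, every monotone and neutral rule with small effects agrees with the majority with probability tending to one*, with or without noise. "Small" means at most $\exp(-(\log\log n)^{C})$ for a constant $C$ depending on $d$. Below the critical value, with positive noise, no detector is accurate for any neutral rule. This second statement follows quickly from known results. We do not treat the critical value itself.

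Section II gives the model and the known facts that we use. Section III proves the error bounds. Section IV applies them to iterated majority and shows that the rate for translation-invariant rules has the right form. Section V concludes.

## II. System Model

The users are the vertices of $V=(\mathbb Z/L\mathbb Z)^d$, where $d\ge2$, $L$ is odd and $n=L^d$. Distances are in the sup norm, and $\Lambda_k(x)$ is the box of radius $k$ around $x$. The edges of a box are those with both ends in it. The sentiments $\mathbf X\in\{-1,1\}^V$ have the prior
$$p(\mathbf x)\propto\exp\Big(\theta\sum_{\{u,v\}\text{ an edge}}x_ux_v\Big),$$
and $\theta_c$ is the critical strength of $\mathbb Z^d$.

Independently for each $v$, the reading $Y_v$ copies $X_v$ with probability $1-2p$ and is overwritten by $+1$ or $-1$ with probability $p$ each. The noise variable $N_v$ records which case occurs. We allow $0\le p<1/2$, so $p=0$ covers rules applied to the sentiments themselves.

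The majority sentiment is $m=\operatorname{sign}(\mathbf 1^T\mathbf X)$, and $\mathbb P^\pm$ denotes conditioning on $m=\pm1$. A rule, or detector, is a function $f:\{-1,1\}^V\to\{-1,1\}$. It is *monotone* if it is nondecreasing in each coordinate, and *neutral* if $f(-\mathbf y)=-f(\mathbf y)$. Its error probability and largest *effect* are
$$P_e^{(n)}(f)=\mathbb P(f(\mathbf Y)\ne m),\qquad \tau(f)=\max_v\operatorname{Cov}^+(f(\mathbf Y),Y_v).$$
Up to a bounded factor, this is the effect of [6].

Constants $c,C>0$ depend only on $d,\theta,p$, and $n$ is taken large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $f$. We write $\mathrm{negl}$ for such terms.

### A. Weak Connections

We begin with the subcritical case, which includes independent sentiments. The proof is the standard localization argument [11].

**Proposition 1.** *Let $0\le\theta<\theta_c$ and $0<p<1/2$. For every neutral rule $f$ and every detector $g$, we have $\mathbb P(f(\mathbf X)\neq g(\mathbf Y))\ge c$.*

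*Proof.* By the FKG inequality and [12, Corollary 1.3], the covariance of $X_u$ and $X_v$ given any set of sentiments lies in $[0,\mathbb E X_uX_v]$. The sums $\sum_v\mathbb EX_uX_v$ are bounded uniformly in $L$, by [13] and the Simon–Lieb inequality. Hence every conditional covariance matrix has norm at most $C$. Also, an unrevealed sentiment has conditional variance at least $c$.

Reveal each sentiment independently with probability $t$, and let $W(t)$ be the expected conditional variance of $f(\mathbf X)$. Writing the subscript $t$ for conditioning on what is revealed,
$$-W'(t)=\frac1{1-t}\,\mathbb E\sum_{v\text{ unrevealed}}\frac{\operatorname{Cov}_t(f,X_v)^2}{\operatorname{Var}_t(X_v)}\le\frac{C\,W(t)}{1-t}.$$
Since $W(0)=1$, we get $W(1-2p)\ge(2p)^C$. The readings can be simulated from what is revealed at $t=1-2p$. Therefore $4\mathbb P(f\ne g)\ge W(1-2p)$. ∎

### B. Network Model above the Critical Strength

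From now on $\theta>\theta_c$. We use the random-cluster representation and its standard properties: FKG, monotonicity in boundary conditions, the domain Markov property and finite energy [14]. Given $\mathbf X$, open each edge with agreeing ends independently with probability $1-e^{-2\theta}$. The resulting configuration $\omega$ has the random-cluster law $\phi$. Given $\omega$, the clusters carry independent fair signs.

Call $\Lambda_k(x)$ *good* if it contains a cluster that touches all its faces and includes every open path in the box of diameter at least $k$. We use three known facts. The superscripts $1$ and $0$ denote wired and free boundary conditions.

- **(F1)** For large $k$ and any boundary condition on $\Lambda_{2k}(x)$, the box $\Lambda_k(x)$ is good with probability at least $1-e^{-ck}$.
- **(F2)** For large $k$ and an edge $e$ at $x$, $\ \phi^1_{\Lambda_k(x)}(e\text{ open})-\phi^0_{\Lambda_k(x)}(e\text{ open})\le e^{-ck}$.
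- **(F3)** For all $k$ and $u,v\in\Lambda_k(x)$, $\ \phi^0_{\Lambda_k(x)}(u\leftrightarrow v)\ge c$.

For $d\ge3$, (F1) is due to Pisztora and Bodineau and is stated as (3.1) in [15], and (F2) follows from [15, Corollary 1.4]. For $d=2$, both follow from duality and subcritical exponential decay [13], [16]. By (F2), (F1) for one boundary condition implies it for every boundary partition.

Fact (F3) is a standard consequence of (F1). Join bounded neighborhoods of $u$ and $v$ to the center by chains of good boxes whose radii are proportional to their distances from the boundary, and then use FKG and finite energy.

We often use (F1) as follows. Suppose that $U$ is connected and $\Lambda_k(y)$ is good for all $y\in U$. Then all open paths from a point $y\in U$ to $\partial\Lambda_k(y)$ are connected within the union of these boxes, and their cluster meets each box.

Put $r=\lceil\log^2n\rceil$ and $R=\lceil\log^3n\rceil$. Let $\mathcal C$ be the union of the clusters of diameter at least $L/4$. Give each vertex an independent fair sign $\epsilon_v$, and give each cluster outside $\mathcal C$ the sign of its first vertex in a fixed order. Filling $\mathcal C$ with $\pm1$ defines $\mathbf X^\pm$.

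**Lemma 1.** *The following hold up to negligible errors, which are in total variation in (a) and (b).*

*(a) Under $\mathbb P^\pm$, the pair $(\omega,\mathbf X)$ has the law of $(\omega,\mathbf X^\pm)$, and $|\mathbf 1^T\mathbf X|\ge n/R^d$.*

*(b) The restrictions of $\omega$ to a set $S$ and to the vertices at distance more than $R$ from $S$ are independent. The same holds for $(\mathbf X,\mathbf Y)$ under $\mathbb P^+$.*

*(c) Let $g,h$ be increasing functions of $(\mathbf X,\mathbf Y)$ bounded by $n$, where $h$ depends on at most $\sqrt n$ users. Then $\operatorname{Cov}^+(g,h)\ge0$.*

*Proof.* Outside a negligible event, all boxes of radius $r$ are good. Then $\mathcal C$ is a single cluster meeting each of them, and $v\in\mathcal C$ exactly when $v\leftrightarrow\partial\Lambda_r(v)$. Hoeffding's inequality for the remaining clusters gives (a).

The first claim of (b) follows from (F2) and a monotone coupling. The second follows because $X_v^+$ is determined within distance $r$ of $v$.

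For (c), condition on $(\mathbf X,\mathbf Y)$ at distance more than $R$ from the support of $h$. By (a), this already determines $m$, so the conditional law is a ferromagnet and FKG applies. By (b), the conditional mean of $h$ is constant up to a negligible error in $L^1$. ∎

To *update* a box is to resample its edges from $\phi$ given all other edges. We visit the edges in a fixed order and open each one if a fresh uniform variable is below its conditional probability. The wired and free sandwich in the next lemma is standard; see [17].

**Lemma 2.** *(a) Fix a sequence of updates that includes a box containing $\Lambda_k(x)$. With probability at least $1-Ce^{-ck}$ over the uniform variables, the final states of the edges at $x$ do not depend on the initial configuration. This is guaranteed by an event involving only the updates that meet that box.*

*(b) Let $\omega\sim\phi$. Outside a negligible event, the update of a box of radius at most $2r$ depends on $\omega$ only within distance $6r$ of its center.*

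*Proof.* (a) Call the box $\Lambda$. Run two chains with the same uniform variables, started from all open and all closed, in which the edges outside $\Lambda$ stay fixed. By monotonicity they enclose the true chain, whatever its initial state. Once $\Lambda$ is updated they have laws $\phi^1_\Lambda$ and $\phi^0_\Lambda$, and later updates preserve these laws. Apply (F2).

(b) Apply (F1) with $k=r$ along the sphere of radius $4r$. All open paths from the box to distance $6r$ are then connected within the annulus, so more distant edges do not change the boundary partition. ∎

## III. Error Probability under Network Model

Theorem 1 treats general rules, and Theorem 2 gives a better rate under translation invariance. In both, $d\ge2$, $\theta>\theta_c$, $0\le p<1/2$, $n\ge n_0(d,\theta,p)$ and $a=1/(120(d+1))$.

**Theorem 1.** *Let $f$ be monotone with $\tau(f)\le\tau$, where $1/n\le\tau\le\exp(-(\log\log n)^{60(d+1)})$. Then*
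$$\mathbb P^-(f(\mathbf Y)=1)\;\mathbb P^+(f(\mathbf Y)=-1)\le(\log(1/\tau))^{-2a}.$$
*If $f$ is also neutral, then $P_e^{(n)}(f)\le(\log(1/\tau))^{-a}$.*

**Theorem 2.** *Let $f$ be monotone and invariant under the translations of $V$. Then*
$$\min\{\mathbb P^-(f(\mathbf Y)=1),\ \mathbb P^+(f(\mathbf Y)=-1)\}\le\exp(-(\log n)^a).$$
*If $f$ is also neutral, then $P_e^{(n)}(f)\le\exp(-(\log n)^a)$.*

To prove them, we interpolate between $\mathbf X^-$ and $\mathbf X^+$ by recoloring $\mathcal C$ in random patches of two sizes. Lemmas 3 and 4 show that an outcome that is insensitive to the patches is insensitive to every local change. The large patches are there to control changes inside droplets. Lemmas 5–7 then show that such an outcome depends on few users. This last step follows the outline of [3] and of Friedgut's junta theorem [18].

Fix an integer $\ell$ with
$$(\log\log n)^8\le\ell\le(\log n)^{1/(7d+7)},\qquad\text{and put}\quad\kappa=\ell^{1/4},\quad J=\ell^{3d+2}.$$
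Every fixed power of $\log n$ is then $e^{o(\kappa)}$. For $s\in[0,1]$, take independent Bernoulli variables $A_x,B_x^+,B_x^-$ with means
$$(1+s)\ell^{-d},\qquad\lambda^+=e^{-\kappa(2-s)},\qquad\lambda^-=e^{-\kappa(1+s)}.$$
If $A_x=1$, we call $\Lambda_{2\ell}(x)$ a small patch. If $B_x^\pm=1$, we call $\Lambda_{2R}(x)$ a large plus or minus patch. Define $\eta_v$ by the first case that applies:

1. $\eta_v=+1$ if $v$ lies in a large plus patch.
2. $\eta_v=-1$ if $v$ lies in a large minus patch.
3. $\eta_v=+1$ if $v$ lies in a small patch.
4. $\eta_v=-1$ otherwise.

Fill $\mathcal C$ with $\eta$, keep the signs of the other clusters, and apply the noise. Let $F\in\{0,1\}$ indicate that $f$ returns $+1$ on the result. Let $F^\pm$ be the same indicator for $\mathbf X^\pm$, so that $F^-\le F\le F^+$.

The variable $F$ is a function of $Z=(Z_v)$, where $Z_v$ consists of $\epsilon_v,N_v,A_v,B_v^\pm$ and the states of the $d$ edges $\{v,v+e_i\}$. It is increasing in $A$ and $B^+$ and decreasing in $B^-$. Put $u(s)=\mathbb EF$, and let $\pi(\cdot)$ be the probability that a patch variable is pivotal for $F$. Russo's formula gives
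$$u'=\sum_x\big[\ell^{-d}\pi(A_x)+\kappa\lambda^+\pi(B_x^+)+\kappa\lambda^-\pi(B_x^-)\big].\tag{1}$$

Let $\Lambda=\Lambda_k(x)$ with $k\in\{\ell,R\}$. Its *outer clusters* are the clusters that meet $\Lambda$ after the edges of $\Lambda$ are deleted. Call $\Lambda$ *proper* if exactly one outer cluster leaves $\Lambda_{2k}(x)$, and this cluster has diameter at least $L/4$. By (F1), a box of radius $R$ is proper outside a negligible event.

Let $\mathcal G_\Lambda$ be generated by the edges and noise outside $\Lambda$, the signs of the clusters that miss $\Lambda$, and all patch variables. Let $F_\Lambda^\pm$ be the value of $F$ when $\eta$ is replaced by $\pm1$ on $\Lambda_{2k}(x)$, and put $q^\pm_\Lambda=\mathbb E[F^\pm_\Lambda\mid\mathcal G_\Lambda]$.

**Lemma 3.** *If $\Lambda$ is proper, then $\min(q_\Lambda^+,1-q_\Lambda^-)\le C|\Lambda|\,(q_\Lambda^+-q_\Lambda^-)$.*

*Proof.* Condition on $\mathcal G_\Lambda$ and contract each outer cluster to a vertex. Call the large one $o$. Consider the zero-field Ising model on the contracted graph, with the readings in $\Lambda$ attached as leaves when $p>0$. It has at most $2|\Lambda|$ spins $\sigma_w$. Each has correlation at least $c$ with $\sigma_o$, by (F3).

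By the cluster representation, there is an increasing $\{0,1\}$-valued function $\Gamma$ of these spins whose law given $\sigma_o=\pm1$ is that of $F^\pm_\Lambda$. Applying FKG conditionally on $\sigma_w$ gives
$$\tfrac12(q_\Lambda^+-q_\Lambda^-)=\operatorname{Cov}(\Gamma,\sigma_o)\ge\mathbb E[\sigma_o\sigma_w]\operatorname{Cov}(\Gamma,\sigma_w)\ge c\operatorname{Cov}(\Gamma,\sigma_w).$$
The function $\sum_w\sigma_w-2\Gamma$ is increasing, so $\sum_w\operatorname{Cov}(\Gamma,\sigma_w)\ge2\operatorname{Var}\Gamma$. Finally, $\mathbb E\Gamma=(q_\Lambda^++q_\Lambda^-)/2$ implies $\operatorname{Var}\Gamma\ge\frac14\min(q_\Lambda^+,1-q_\Lambda^-)$. ∎

With $\Lambda=\Lambda_R(x)$, define
$$\beta_x=\mathbb E\min(q^+_\Lambda,1-q^-_\Lambda)+\pi(A_x)+\pi(B_x^+)+\pi(B_x^-).$$
Suppose two copies of $Z$ differ only in the edges, signs and noise inside $\Lambda_R(x)$. Since $F_\Lambda^-\le F\le F_\Lambda^+$, they give different values of $F$ with probability at most $2\beta_x$, however they are coupled.

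Setting $B_x^+=1$ makes $\eta$ plus on $\Lambda_{2R}(x)$. Setting $B_y^+=0$ for all $y\in\Lambda_{4R}(x)$, and then $B_x^-=1$, makes $\eta$ minus there and raises it nowhere. Make these changes one at a time. Before each change, the current law has bounded density with respect to the original law. Hence
$$\mathbb E(F_\Lambda^+-F_\Lambda^-)\le C\pi(B_x^-)+C\sum_{y\in\Lambda_{4R}(x)}\pi(B_y^+).$$
Lemma 3 and (1) now give
$$\sum_x\beta_x\le e^{3\kappa}u'+\mathrm{negl}.\tag{2}$$

Next we define a Markov process $Z(t)$ that is reversible for the law of $Z$.

- Each $A_x$ is resampled at rate $1$.
- Each $B_x^\pm$ is resampled at rate $40J/\ell$.
- At rate $1$, the box $\Lambda_\ell(x)$ is updated and its signs and noise are resampled. This move is skipped while $x$ is *blocked*, meaning that a large patch meets $\Lambda_{2\ell}(x)$.

Its Dirichlet form $\mathcal E(F)$ is half the equilibrium rate at which $F$ changes.

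**Lemma 4.** $\mathcal E(F)\le CJu'/(\ell\kappa)+\mathrm{negl}$.

*Proof.* By (1), the patch variables contribute at most $(2+40J/(\ell\kappa))u'$.

Let $b=\Lambda_\ell(x)$. If $x$ is not blocked, setting $A_x=1$ makes $\eta$ plus on $\Lambda_{2\ell}(x)$. Setting $A_y=0$ for all $y\in\Lambda_{4\ell}(x)$ makes it minus there. Arguing as for (2), we find that updates of proper boxes contribute at most $C\ell^{3d}u'$.

It remains to treat improper boxes. Let $\Lambda=\Lambda_R(x)$. We claim that, up to negligible errors,
$$\mathbb P(b\text{ improper},\ F_\Lambda^+=1\mid\mathcal G_\Lambda)\le e^{-c\sqrt\ell}\,q_\Lambda^+.\tag{3}$$
Assume $\Lambda$ is proper, take $x=0$, and work in the model of Lemma 3 with $\sigma_o=+1$, together with its open edges. A *plus path* is an open path of plus spins, and a *minus path* is defined likewise. By (F1), outside a negligible event, all outer clusters of $b$ that reach $\partial\Lambda_{R/2}$ coincide and have diameter at least $L/4$. So an improper $b$ forces one of two events:

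- (i) No plus path from $b$ leaves $\Lambda_{2\ell}$, or some minus path from $b$ does.
- (ii) A plus outer cluster of $b$ leaves $\Lambda_{2\ell}$ but does not reach $\partial\Lambda_{R/2}$.

Put $w=\lfloor\sqrt\ell\rfloor$. Suppose all boxes of radius $w$ centered in $\Lambda_{R/2}$ are good. Then some open path from $b$ leaves $\Lambda_{2\ell}$, and every such path lies in a cluster of diameter at least $R/2$. Outside a negligible event, that is the cluster of $o$. So (i) has probability at most $e^{-cw}$. Its probability given the spins is a decreasing function of the spins. By FKG, the bound persists after conditioning on $F_\Lambda^+=1$.

For (ii) we adapt the slab argument of [19]. Fix $v\in b$ and suppose that its outer cluster leaves $\Lambda_{2\ell}$ in the direction $e_1$. Put $h_j=\ell+5wj$. Let $C_j$ be the set reached from $v$ by plus paths in $\Lambda_{R/2}\cap\{z_1\le h_j\}$ that avoid the edges of $b$. Let $E_j$ be the event that $C_j$ meets $\{z_1=h_j\}$ but not $\partial\Lambda_{R/2}$. These events decrease with $j$, and our supposition implies $E_j$ for $1\le j\le\ell/(5w)$.

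Explore $C_j$ and suppose that $E_j$ holds. The conditional law is again a ferromagnet, with $C_j$ fixed to plus and the closed explored edges deleted. No edge with an end in the slab $\{h_j<z_1\le h_{j+1}\}$ has been examined. Choose $z\in C_j$ with $z_1=h_j$, and let $y=z+(2w+1)e_1$.

By finite energy and (F3), with probability at least $c$ the vertex $z$ is joined to $y$ through $\Lambda_{2w}(y)$. By (F1), with probability $1-o(1)$ the boxes of radius $w$ along a line from $y$ in the direction $e_2$ are all good until the line is well outside $\Lambda_{R/2}$. So with probability at least $c$, a plus path through the slab joins $C_j$ to $\partial\Lambda_{R/2}$.

The probability of this event given the spins is increasing. By FKG, it remains at least $c$ after conditioning on $F_\Lambda^+=1$, and the event excludes $E_{j+1}$. Iterating over $j$ and summing over $v$ and the $2d$ directions proves (3).

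By symmetry, (3) also holds with $F_\Lambda^-=0$ and $1-q_\Lambda^-$ in place of $F_\Lambda^+=1$ and $q_\Lambda^+$. Updating $b$ changes neither $\mathcal G_\Lambda$ nor whether $b$ is proper. Hence improper boxes contribute at most $2e^{-c\sqrt\ell}\sum_x\beta_x+\mathrm{negl}$, which is at most $u'+\mathrm{negl}$ by (2). Since $\ell^{3d}\le J/(\ell\kappa)$, the lemma follows. ∎

The next lemma substitutes for the Efron–Stein inequality. Passing to an independent coding for such estimates is also a theme of [20].

**Lemma 5.** *For every $D\subset V$,*
$$\mathbb E\operatorname{Var}(F\mid Z_{V\setminus D})\le C\sum_{x:\ \operatorname{dist}(x,D)\le R}\beta_x+\mathrm{negl}.$$

*Proof.* Take the boxes of radius $2r$ centered on a maximal $r$-separated set. Divide them into a bounded number of classes, with centers in the same class at least $20r$ apart. Update them class by class, starting from $\omega^0\sim\phi$ and using uniform variables $U$. Write $\omega=\Psi(\omega^0,U)$ for the result. By Lemma 2, outside negligible events $\Psi$ has range $Cr$, and $\omega=\Psi(\text{all open},U)$.

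We can also construct $(\omega^0,U)$ from $\omega$. By reversibility, the earlier configurations are obtained by updating the boxes in reverse order. Each uniform variable is then drawn from the interval that produces the required outcome. By Lemma 2(b), both steps are local. So the uniform variables of a box are determined by independent randomness and by $\omega$ within distance $Cr$, outside a negligible event.

Now replace by fresh ones the uniform variables of the boxes centered within distance $R$ of $D$, one box at a time. Each intermediate output has law $\phi$. Replacing the variables of the box at $x$ changes the output only inside $\Lambda_R(x)$, and so changes $F$ with probability at most $2\beta_x+\mathrm{negl}$. Then resample the sign, noise and patch variables at each $x\in D$, at a cost of at most $C\beta_x$ each.

Outside a negligible event, the final value of $F$ is a function of $Z_{V\setminus D}$ and independent randomness. Its mean squared distance from $F$ bounds the expected conditional variance. ∎

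**Lemma 6.** *Let $Q\subset V$ with $|Q|\le e^{6d\kappa}$. Let $\mathsf K$ be the equilibrium transition operator from $Z_Q(0)$ to $Z_Q(\ell)$, acting on mean-zero functions in $L^2$. Then $\|\mathsf K\|\le1/3$, and there is an operator $\mathsf A$ on the same space with*
$$\|\mathsf K-\mathsf A\|\le e^{-J},\qquad\|\mathsf Ag\|_\infty\le M\|g\|_2,\qquad M=\exp(\ell^{d+1}J).$$

*Proof.* Start from any $Z(0)$. Whether $x$ is blocked depends on $O(R^d)$ large-patch variables. One of them fails to be resampled by time $\ell/4$ with probability at most $CR^de^{-10J}$.

After its first resampling, each variable turns on at rate at most $e^{-\kappa}\cdot40J/\ell$ and turns off at rate at least $30J/\ell$. A Chernoff bound with parameter $20J/\ell$ shows that their total time on exceeds $\ell/4$ with probability at most $e^{-4J}$. So with probability at least $1-e^{-3J}$, every $x\in Q$ is unblocked for a total time of at least $\ell/2$, and its large-patch variables have been resampled.

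Condition on such a history of the large patches. Call $x\in Q$ a *defect* if $A_x$ is never resampled, or $\Lambda_\ell(x)$ is never updated, or the event of Lemma 2(a) fails for that box. Each $x$ is a defect with probability at most $e^{-c\ell}$, and these events are independent at distances above $4\ell$. Hence there is no defect with probability $1-o(1)$. There are more than $j=(9\ell)^dJ$ defects with probability at most $(|Q|e^{-c\ell})^J\le e^{-3J}$.

Run a second copy with the same large-patch history and the same moves, but with its other variables started from an independent equilibrium sample. At the end, resample in this copy any large-patch variable that was never resampled. The result is exactly in equilibrium. For the histories above, it agrees with $Z_Q(\ell)$ away from the defects.

Two conclusions follow. First, each row of the transition kernel is within $o(1)$ of equilibrium in total variation. As $\mathsf K$ is self-adjoint, $\|\mathsf K\|\le1/3$.

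Second, split the kernel into the part with such a history and at most $j$ defects, and the remainder. Changing one $Z_v$ changes equilibrium probabilities by a factor of at most $e^{C\kappa}$. So the first part has density at most $e^{C\kappa j}\le M/2$ with respect to equilibrium. The remainder has row sums at most $2e^{-3J}$ and is dominated by a stationary kernel, so its norm is at most $e^{-J}$ by Cauchy–Schwarz. Take $\mathsf A$ to be the first part followed by subtraction of the mean. ∎

**Lemma 7.** *Suppose $u'(s)\le\kappa$. There are a set $S$ with $|S|\le\exp(2\ell^{7d+6})$ and a function $G(Z_S)\in[0,1]$ such that*
$$\mathbb E(F-G)^2\le Cu'/\kappa+e^{-J/6}.$$
*If $f$ is translation invariant, then $G$ can be taken constant.*

*Proof.* Cut each coordinate cycle into arcs with lengths between $e^{5\kappa}$ and $3e^{5\kappa}$, and remove the first $\lceil e^\kappa\rceil$ points of each arc. The products of the remaining arcs are the *cells* $Q_i$. The set within distance $R$ of the removed vertices has density $O(e^{-4\kappa})$. Translate the cells so that this set carries at most its share of $\sum_x\beta_x$.

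Put $W_i=Z_{Q_i}$ and $\bar F=\mathbb E[F\mid(W_i)]$. Lemma 5 and (2) give
$$\mathbb E(F-\bar F)^2\le Ce^{-\kappa}u'+\mathrm{negl}.\tag{4}$$

By Lemma 2(b), outside a negligible event every move of the equilibrium process up to time $\ell$ has range $3R$. The expected number of time-ordered chains of $k$ moves, each within range of the previous one, is at most $n(CR^d\ell)^k/k!$. This is negligible for $k=R^{d+1}$. So information travels a distance $o(e^\kappa)$. By Lemma 1(b), we may therefore treat the pairs $(W_i(0),W_i(\ell))$ as independent, at negligible cost.

Let $I_i$ be the sum of $\beta_x$ over the vertices within $2R$ of $Q_i$. Call the cell *heavy* if $I_i\ge\delta=\exp(-\ell^{7d+6})$, and *light* otherwise. By (2), $\sum_iI_i\le e^{4\kappa}$, so the union $S$ of the heavy cells has the stated size. If $f$ is translation invariant, then all $\beta_x$ are equal, so $I_i\le e^{C\kappa}/n$ and no cell is heavy.

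Let $G$ be the average of $\bar F$ over the light cells under the product law, and put $H=\bar F-G$. Reveal the heavy cells first, and write $H=\sum_{i\text{ light}}D_i$ as a sum of martingale differences.

Apply Lemma 5 to the $R$-neighborhood of $Q_i$. As $F$ takes values in $\{0,1\}$, it is within $CI_i+\mathrm{negl}$ in $L^1$ of a function of the variables outside that neighborhood. By Lemma 1(b), $\bar F$ is equally close to a function that ignores $W_i$. Thus
$$|D_i|\le1,\qquad\|D_i\|_1\le CI_i+\mathrm{negl}.\tag{5}$$

Let $\mathsf K_i,\mathsf A_i$ be the operators of Lemma 6. Write $g=\sum_Tg_T$ for the Efron–Stein decomposition over sets $T$ of cells. The product transition operator $\mathsf P$ acts on $g_T$ as $\mathsf K_T=\bigotimes_{i\in T}\mathsf K_i$. If $|T|>J$, then $\|\mathsf K_T\|\le3^{-J}$. If $|T|\le J$, then $\|\mathsf K_T-\mathsf A_T\|\le Je^{-J}$, where $\mathsf A_T=\bigotimes_{i\in T}\mathsf A_i$.

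On one cell, the map $g\mapsto\mathbb Eg+(4M)^{-1}\mathsf A_i(g-\mathbb Eg)$ is a contraction from $L^2$ to $L^4$. Indeed, if $g$ has mean $\mu$ and standard deviation $\sigma$, the fourth moment of its image is at most
$$\mu^4+6\mu^2(\sigma/4)^2+4|\mu|(\sigma/4)^3+(\sigma/4)^4\le(\mu^2+\sigma^2)^2.$$
Such contractions tensorize by Minkowski's inequality. Therefore
$$\Big\|\sum_{|T|\le J}\mathsf A_Tg_T\Big\|_4\le(4M)^J\|g\|_2.$$

Different $D_i$ involve disjoint families of sets $T$. So Hölder's inequality and (5) give
$$\begin{aligned}
\langle H,\mathsf PH\rangle&\le Je^{-J}+(4M)^J\sum_{i\text{ light}}\|D_i\|_{4/3}\|D_i\|_2\\
&\le Je^{-J}+C(4M)^J\delta^{1/4}e^{4\kappa}+\mathrm{negl}\le2Je^{-J},
\end{aligned}$$
because $(4M)^J\le\exp(2\ell^{7d+5})\le n$.

For the true process we obtain $\mathbb E[H(Z(0))H(Z(\ell))]\le3Je^{-J}$. Let $\Pi$ project onto its eigenfunctions with decay rate at most $J/(2\ell)$. Then
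$$\|\Pi H\|_2^2\le3Je^{-J/2},\qquad\|(1-\Pi)F\|_2^2\le\frac{2\ell}J\,\mathcal E(F)\le\frac{Cu'}\kappa+\mathrm{negl},$$
where the last step is Lemma 4. Up to negligible errors,
$$\|H\|_2^2=\langle F,H\rangle\le\|\Pi H\|_2+\|(1-\Pi)F\|_2\|H\|_2.$$
Hence $\|H\|_2^2\le Cu'/\kappa+e^{-J/5}$. Together with (4), this proves the lemma. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* Take $\ell=\lfloor(\log(1/\tau))^{1/(7d+7)}\rfloor$, which lies in the permitted range. Choose $s$ with $u'(s)\le1$, and apply Lemma 7. Since $F^-\le F\le F^+$,
$$\mathbb EF^-\,(1-\mathbb EF^+)\le\operatorname{Cov}(F^+,F)\le\operatorname{Cov}(F^+,G)+C\kappa^{-1/2}.\tag{6}$$

Let $S'$ be the $R$-neighborhood of $S$, and let $\mathbf Y^+$ be the readings of $\mathbf X^+$. Given $(\mathbf X^+,\mathbf Y^+)$, the variables $Z_S$ can be sampled from the data on $S'$ alone, up to negligible error. By Lemma 1(a), the edges are independent given the sentiments. The sign $\epsilon_v$ equals $X_v^+$ if $v$ is the first vertex of a cluster outside $\mathcal C$, and is fresh otherwise. The law of $N_v$ depends only on $(X_v^+,Y_v^+)$, and the patches are independent of everything else.

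So in (6) we may replace $G$ by a function $\widetilde G\in[0,1]$ of the sentiments and readings on $S'$. The function $\sum_{v\in S'}(X_v+Y_v)-\widetilde G$ is increasing, and $|S'|\le\exp(3\ell^{7d+6})\le\sqrt n$. Conditioning on $\mathbf X$ shows that
$$(1-2p)\operatorname{Cov}^+(f(\mathbf Y),X_v)\le\operatorname{Cov}^+(f(\mathbf Y),Y_v)\le\tau.$$
By Lemma 1(c),
$$\operatorname{Cov}(F^+,G)\le C|S'|\tau+\mathrm{negl}\le\kappa^{-1}.$$
The right side of (6) is therefore at most $C\ell^{-1/8}=o((\log(1/\tau))^{-2a})$. Lemma 1(a) gives the first claim. For neutral $f$, both factors in that claim equal $P_e^{(n)}(f)$. ∎

*Proof of Theorem 2.* Take $\ell=\lfloor(\log n)^{1/(7d+7)}\rfloor$. For every $s$,
$$u(1-u)\le Cu'/\kappa+e^{-J/6}.$$
This is Lemma 7 when $u'\le\kappa$, and is trivial otherwise.

Put $\gamma=\min(u(0),1-u(1))$. If $\gamma\ge4e^{-J/6}$, then $u'\ge c\kappa\,u(1-u)$ throughout $[0,1]$. Integrating the derivative of $\log(u/(1-u))$ gives $2\log(1/\gamma)\ge c\kappa$. In either case $\gamma\le e^{-c'\kappa}$ for some $c'>0$. Since $\mathbb EF^-\le u(0)$ and $u(1)\le\mathbb EF^+$, Lemma 1(a) completes the proof. ∎

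Finally, we combine these bounds with Proposition 1. Call a sequence of rules *fair* if they are monotone and neutral, and either translation invariant or with effects at most $n^{-\delta}$ for a fixed $\delta>0$. For a rule applied to $\mathbf X$, effects are computed with $p=0$.

**Theorem 3.** *Let $d\ge2$ and $0<p<1/2$. Let the true outcome be $f_n(\mathbf X)$ and the detector be $g_n(\mathbf Y)$, where both sequences are fair.*

*(a) If $\theta>\theta_c$, then $\mathbb P(f_n(\mathbf X)\ne g_n(\mathbf Y))\to0$.*

*(b) If $\theta<\theta_c$, then $\liminf_n\mathbb P(f_n(\mathbf X)\ne g_n(\mathbf Y))>0$.*

*Proof.* In (a), both outcomes equal $m$ with probability tending to one, by Theorems 1 and 2. Part (b) is Proposition 1. ∎

## IV. Detector Examples

We consider two rules on the lattice of dimension $d\ge2$, with $\theta>\theta_c$.

### A. Iterated Majority

Let $L$ be a power of $3$. Divide the lattice into blocks of side $3$, replace each block by its majority, and repeat. This is a multi-tier election. It is also the majority-rule renormalization map of statistical physics [21].

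**Proposition 2.** *Let $f$ be the iterated majority of a block of side $L$ or $L/3$. Then $\tau(f)\le n^{-c}$, and hence $P_e^{(n)}(f)\le C(\log n)^{-a}$. Moreover, the iterated block-majority images of the plus state on $\mathbb Z^d$ converge weakly to the all-plus configuration.*

*Proof.* Fix $v$ and a level $j$ with $100R\le3^j\le L^{1/3}$. At most $2^d$ blocks of side $3^j$ meet $\Lambda_R(v)$. Among their sub-blocks of side $3^{j-1}$, at most $2^d$ come within distance $3^{j-2}$ of $v$.

Let $E_j$ be the event that all the other sub-blocks have value $+1$. Since $3^d-2^d>3^d/2$, on $E_j$ the readings in $\Lambda_R(v)$ cannot affect $f$.

Under $\mathbb P^+$, each sub-block has value $+1$ with probability at least $1/2-\mathrm{negl}$, because $\mathbf X^+\ge\mathbf X^-$ and the rule is neutral. Lemma 1(c) gives $\mathbb P^+(E_j)\ge c$.

The event $E_j$ depends on readings at distances between $3^{j-2}$ and $2\cdot3^j$ from $v$. By Lemma 1(b), the events at every third level are independent up to negligible error. So with probability at least $1-n^{-c}$, the value of $f$ is unchanged if the readings in $\Lambda_R(v)$ are set to $+1$. The modified value is independent of $Y_v$ up to negligible error. This bounds the effect, and Theorem 1 applies.

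For the last claim, take $p=0$. By (F1) and (F2), the law of a block of side $L/3$ under $\mathbb P^+$ differs negligibly from its law under the plus state. ∎

### B. Largest Unanimous Region

Let $f$ return the sign of the largest cube on which all votes agree. If both signs attain that size, let it return the majority. This rule is monotone, neutral and translation invariant, although its outcome may be decided by a single droplet.

With independent biased voters, every such rule errs with polynomially small probability [4]. On the network, that rate is unattainable.

**Proposition 3.** *For this rule and $p=0$,*
$$\exp\big(-C(\log n)^{1-1/d}\big)\le P_e^{(n)}(f)\le\exp\big(-(\log n)^a\big).$$

*Proof.* The upper bound is Theorem 2.

Let $z_k$ be the probability that a cube of side $k$ is all minus under free boundary conditions. Under any boundary condition, the probability of each unanimous state is within a factor $e^{Ck^{d-1}}$ of $z_k$. Also,
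$$e^{-Ck^{d-1}}z_{k-1}\le z_k\le e^{-ck^d}.$$
Take the least $k$ with $2nz_ke^{Ck^{d-1}}\le1/8$. Then $k=O((\log n)^{1/d})$ and $nz_k\ge e^{-C'k^{d-1}}$.

Let $E$ be the event that no cube of side $k$ is unanimous and $\mathbf 1^T\mathbf X>2k^d$. By Lemma 1(a), $\mathbb P(E)\ge1/4$. For a cube $Q$ of side $k$, let $E_Q$ consist of the configurations obtained from $E$ by making $Q$ all minus. Then $\mathbb P(E_Q)\ge z_ke^{-Ck^{d-1}}/4$.

On $E_Q$ we have $m=+1$ and $f=-1$. These events are disjoint for cubes at distance at least $3k$ from each other. Summing over $cn/k^d$ such cubes gives the lower bound. ∎

## V. Conclusion

On periodic lattices of dimension at least two, the transition in majority sentiment detection does not depend on which fair rule defines the outcome or which fair rule detects it. Above the critical strength, all these rules agree with probability tending to one, even those that look only at rare local patterns. Below it, with positive noise, no detector is accurate for any neutral rule. The network does limit the speed of convergence: for translation-invariant rules the worst error lies between $\exp(-C(\log n)^{1-1/d})$ and $\exp(-(\log n)^a)$.

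Three questions remain open here: the critical strength itself, networks other than lattices, and effects that tend to zero more slowly than Theorem 1 requires.
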